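# A short proof of the exactness and convergence of the ε-perspective formulation of compact disjunctive convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Furman, Sawaya and Grossmann represent a finite union of compact convex sets by perturbed perspective constraints that depend on a parameter ε. They assume that the constraint functions are closed, convex and finite at the origin, and that in each term of the union every nonzero point gives some constraint function a larger value than the origin does. Their main result is that the formulation is exact for every 0 < ε < 1, that its continuous relaxation is compact and convex, and that the projected relaxation tends to the closed convex hull of the union as ε → 0. We give a short, self-contained proof under the same assumptions. It rests on one observation: the perturbed constraints of each term express membership in a multiple of a compact convex set that does not depend on ε. The proof uses no properties of perspective or recession functions, and it does not use the convex hull theorem of Ceria and Soares. It also shows that the relaxations are nested and, for a nonempty union, that they converge in the Hausdorff distance.

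**Keywords:** disjunctive convex sets; perspective function; hull reformulation; MINLP

## 1. Introduction

Models in process design, layout and scheduling often require a point to satisfy one of several systems of convex inequalities. Before such a model can be passed to a mixed-integer nonlinear programming (MINLP) solver, the requirement must be written algebraically, preferably with a tight continuous relaxation.

Let us write the requirement as $x\in F$, where

$$F=\bigcup_{j\in J}C_j,\qquad C_j=\{x\in\mathbb R^n\mid G_j(x)\le 0\}. \tag{1}$$

Here $J$ is finite, and the components $g_{ij}:\mathbb R^n\to\mathbb R\cup\{\infty\}$, $i=1,\dots,m_j$, of $G_j$ are proper closed convex functions. Vector inequalities are read componentwise. Some or all of the sets $C_j$ may be empty.

The standard description of the convex hull of $F$ [4, 12] involves the perspective $\lambda_jG_j(v_j/\lambda_j)$, an expression that cannot be evaluated at $\lambda_j=0$. Furman, Sawaya and Grossmann [5] avoid this difficulty under the assumption that, for every $j\in J$,

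$$G_j(0)\text{ is finite}\qquad\text{and}\qquad\{y\in\mathbb R^n\mid G_j(y)\le G_j(0)\}=\{0\}. \tag{2}$$

The second part of (2) holds, for instance, when $G_j\le0$ includes a lower and an upper bound on every variable. For $0<\varepsilon<1$, and with the abbreviation

$$u_j=\lambda_j+\varepsilon(1-\lambda_j),$$

their formulation is

$$x=\sum_{j\in J}v_j, \tag{3}$$

$$u_j\,G_j(v_j/u_j)-\varepsilon(1-\lambda_j)\,G_j(0)\le0,\qquad j\in J, \tag{4}$$

$$\lambda\in\Delta=\Big\{\lambda\in\mathbb R^J\ \Big|\ \lambda\ge0,\ \sum_{j\in J}\lambda_j=1\Big\}. \tag{5}$$

Let $R(\varepsilon)$ be the set of solutions $(x,v,\lambda)$ of (3)–(5), which is called *eps-rel* $F(\varepsilon)$ in [5]. Let $P(\varepsilon)$ be its projection onto the $x$ space.

**Theorem 1.** *Let $F$ be as in (1) and assume (2). Then, for every $0<\varepsilon<1$:*

*(a) the points of $R(\varepsilon)$ with $\lambda\in\{0,1\}^J$ project exactly onto $F$;*

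*(b) $R(\varepsilon)$ is compact and convex.*

*Moreover:*

*(c) the sets $P(\varepsilon)$ contain $F$, and they decrease to $\operatorname{cl}\operatorname{conv}F=\operatorname{conv}F$ as $\varepsilon\downarrow0$. If $F\ne\varnothing$, the convergence holds in the Hausdorff distance. If $F=\varnothing$, then $P(\varepsilon)=\varnothing$ for all sufficiently small $\varepsilon$.*

This is the main result of [5], stated there as Propositions 1–3, with two small differences. Part (c) adds monotonicity and specifies the sense of the limit. Also, we do not assume that the sets $C_j$ are compact, since this follows from (2). The separate comparison with the Big-M formulation in [5, Proposition 4] is not treated here.

Section 2 discusses the existing proof and related work. Section 3 contains the whole proof of Theorem 1. Section 4 gives two examples, and section 5 concludes.

## 2. Literature Review

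One line of work describes the convex hull exactly. Balas [1] treats unions of polyhedra, while Ceria and Soares [4] and Stubbs and Mehrotra [12] treat convex inequalities by means of the perspective function. The same construction can be expressed through scalar multiples of sets, as in Rockafellar [9, Theorem 3.3], in the gauge formulations of Vielma [13], and in the homogenizations used by Marcucci [8]. We borrow this point of view. For conic and quadratic constraints, Bernal Neira and Grossmann [3] and Gusev and Bernal Neira [6] give exact formulations that involve no division.

A second line of work perturbs the perspective function. Early perturbations are due to Lee and Grossmann [7] and to Sawaya and Grossmann [11]. According to [5], constraint (4) originates in a suggestion of Furman and first appeared in Sawaya's thesis [10]. Both [3] and [6] refer to [5] for this formulation, and [6] shows in a figure that the relaxation grows with ε.

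The only proof of the result that we know of is the one in [5]. It derives convexity from the perspective function and boundedness from recession cones. It then computes the pointwise limit of the functions in (4), identifies that limit with the closed perspective by means of recession functions, and invokes the theorem of Ceria and Soares. The step from convergence of the functions to convergence of the feasible sets is left implicit, and in general it needs an argument. For example, on $[-1,1]$ the inequality $\varepsilon x\le0$ defines $[-1,0]$, whereas its pointwise limit defines the whole interval.

Our contribution is to apply the point of view of the first line of work to the perturbed constraint itself. The sets that we scale are not the $C_j$, but sets $K_j$ in $\mathbb R^{n+1}$. The convex hull then becomes the member $\varepsilon=0$ of the same family, and no limit of functions is taken. Table 1 compares the two arguments.

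**Table 1: Ingredients of the two proofs**

| Claim | Proof in [5] | Present proof |
|---|---|---|
| Exactness | Substitution of binary $\lambda$ | The same substitution |
| Convexity | Convexity of the perspective function | Convexity of $K_j$ |
| Compactness | Level sets and recession cones | Continuous image of a compact set |
| Convex hull | Closed perspective, recession functions, theorem of [4] | The substitution used for exactness |
| Limit | Pointwise limit of the constraints | The compactness already proved |

The elementary devices in section 3 are classical, and we prove them where they are used. They are the rule for adding multiples of a convex set [9, Theorem 3.2], the normalization argument for boundedness (compare [9, Theorem 8.4]), and the upper semicontinuity of a set-valued map with compact graph [2].

## 3. New Proof of the Exactness and Convergence of the ε-approximate Formulation

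For $j\in J$, let us define

$$K_j=\{(y,s)\in\mathbb R^n\times[0,1]\mid G_j(y)\le(1-s)\,G_j(0)\}.$$

By (2) and (1), respectively,

$$(y,0)\in K_j\iff y=0,\qquad\qquad (y,1)\in K_j\iff y\in C_j. \tag{6}$$

Let $\lambda\in\Delta$ and $0<\varepsilon<1$. Then $u_j>0$, $0\le\lambda_j/u_j\le1$ and $\varepsilon(1-\lambda_j)=u_j-\lambda_j$. Dividing (4) by $u_j$ gives $G_j(v_j/u_j)\le(1-\lambda_j/u_j)\,G_j(0)$. Therefore (4) is equivalent to

$$(v_j,\lambda_j)\in u_jK_j,\qquad j\in J. \tag{7}$$

Since (7) involves no division, we use (3), (5) and (7) to define $R(\varepsilon)$ and $P(\varepsilon)$ for all $\varepsilon\in[0,1]$. Note that $K_j$ contains the origin, so $0K_j=\{0\}$.

We first show that a single substitution yields both $F$ and its convex hull.

**Proposition 1.** *For every $\varepsilon\in[0,1]$, the points of $R(\varepsilon)$ with binary $\lambda$ project exactly onto $F$. Furthermore, $P(0)=\operatorname{conv}F$.*

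**Proof:** Fix $\lambda\in\Delta$, and suppose that $\lambda$ is binary or that $\varepsilon=0$. In both cases, $u_j=\lambda_j$ whenever $\lambda_j>0$. By (6), constraint (7) then says that $v_j=0$ if $\lambda_j=0$, and that $v_j\in\lambda_jC_j$ if $\lambda_j>0$. Hence the points $x$ that are feasible with this $\lambda$ form the set

$$\sum_{j:\ \lambda_j>0}\lambda_jC_j .$$

The union of these sets over the binary $\lambda\in\Delta$ is $F$. Their union over all $\lambda\in\Delta$ is $\operatorname{conv}F$, because in a convex combination of points of $F$, the points taken from the same convex set $C_j$ can be merged into one. ∎

Next, we show that the sets $K_j$ are compact and convex, and we transfer both properties to $R(\varepsilon)$.

**Lemma 1.** *Each $K_j$ is compact and convex.*

**Proof:** The functions $(y,s)\mapsto g_{ij}(y)-(1-s)g_{ij}(0)$ are closed and convex, so $K_j$ is closed and convex. Suppose that $(y^k,s^k)\in K_j$ with $1\le\|y^k\|\to\infty$. Since $K_j$ is convex and contains the origin, it contains the points $(y^k,s^k)/\|y^k\|$. A subsequence of these converges to a point $(d,0)\in K_j$ with $\|d\|=1$, which contradicts (6). ∎

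**Proposition 2.** *The set*

$$\Gamma=\{(\varepsilon,x,v,\lambda)\mid 0\le\varepsilon\le1,\ (x,v,\lambda)\in R(\varepsilon)\}$$

*is compact. Each $R(\varepsilon)$ is compact and convex, and $R(\varepsilon)\subseteq R(\varepsilon')$ for $0\le\varepsilon\le\varepsilon'\le1$.*

**Proof:** By Lemma 1, the points $\big(\varepsilon,\lambda,(y_j,s_j)_{j\in J}\big)$ of $[0,1]\times\Delta\times\prod_jK_j$ that satisfy $\lambda_j=u_js_j$ for all $j$ form a compact set. By (7), $\Gamma$ is the image of this set under the continuous map that keeps $\varepsilon$ and $\lambda$ and puts $v_j=u_jy_j$ and $x=\sum_jv_j$. Thus $\Gamma$ is compact, and so is each of its slices $R(\varepsilon)$.

Since $K_j$ is convex,

$$aK_j+bK_j\subseteq(a+b)K_j\qquad\text{for all }a,b\ge0.$$

As $u_j$ is affine in $\lambda_j$, it follows that a convex combination of two solutions of (7) is again a solution. Hence $R(\varepsilon)$ is convex. Because $0\in bK_j$, the same inclusion gives $aK_j\subseteq(a+b)K_j$. As $u_j$ is nondecreasing in $\varepsilon$, the sets $R(\varepsilon)$ are nested. ∎

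The limit now follows from the compactness of $\Gamma$.

**Proposition 3.** *The set $\operatorname{conv}F$ is closed and is contained in every $P(\varepsilon)$. Every open set $U\supseteq\operatorname{conv}F$ contains $P(\varepsilon)$ for all sufficiently small $\varepsilon$.*

**Proof:** By Propositions 1 and 2, $\operatorname{conv}F=P(0)$ is compact and lies in every $P(\varepsilon)$. The points of $\Gamma$ with $x\notin U$ form a compact set, and none of them has $\varepsilon=0$, because $P(0)\subseteq U$. So there is an $\varepsilon_0>0$ such that all of them have $\varepsilon\ge\varepsilon_0$. This means that $P(\varepsilon)\subseteq U$ for $\varepsilon<\varepsilon_0$. ∎

**Proof of Theorem 1:** Parts (a) and (b) are contained in Propositions 1 and 2. By Propositions 2 and 3, the sets $P(\varepsilon)$ are nested and contain $\operatorname{conv}F=\operatorname{cl}\operatorname{conv}F$. If $F\neq\varnothing$, take $U$ in Proposition 3 to be the open $\delta$-neighborhood of $\operatorname{conv}F$. Since $\delta>0$ is arbitrary, we obtain Hausdorff convergence and $\bigcap_{0<\varepsilon<1}P(\varepsilon)=\operatorname{conv}F$. If $F=\varnothing$, take $U=\varnothing$. ∎

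## 4. Illustrative Examples

The following examples play no part in the proof. They show what the sets $K_j$ look like and how the speed of convergence can vary.

**Example 1.** Consider the disjunction $[x^2-1\le0]\vee[3\le x\le4]$, which is mentioned in [5] as satisfying (2). Here

$$K_1=\{(y,s)\mid y^2\le s\le1\},\qquad K_2=\{(y,s)\mid 3s\le y\le4s,\ 0\le s\le1\},$$

so (7) reads $v_1^2\le\lambda_1u_1$ and $3\lambda_2\le v_2\le4\lambda_2$. Put $r=\sqrt{15+\varepsilon}$ and $d=\varepsilon/(8+2r)$. Expanding both sides shows that

$$(d+4\lambda_1)^2-\lambda_1u_1=(d-r\lambda_1)^2 .$$

Hence $x=v_1+v_2\le4+d$, and this value is attained with $\lambda_1=d/r$. Also $v_1\ge-1$ and $v_2\ge0$, while $-1\in F$. Therefore

$$P(\varepsilon)=\Big[-1,\ 4+\frac{\varepsilon}{8+2\sqrt{15+\varepsilon}}\Big].$$

The relaxation is strictly larger than $\operatorname{conv}F=[-1,4]$ for every $0<\varepsilon<1$, and the error is of order $\varepsilon$.

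**Example 2.** Let $p$ be a positive even integer. For $j=1,2$, describe $C_j=\{(1,j)\}\subset\mathbb R^2$ by

$$(x_1-1)^p\le0,\qquad 0\le x_1\le4,\qquad j\le x_2\le j .$$

The bounds ensure (2), and $K_j$ is given by

$$(y_1-1)^p\le1-s,\qquad 0\le y_1\le4s,\qquad y_2=js,\qquad 0\le s\le1.$$

Take $\lambda_1=\lambda_2=\tfrac12$, so that $u_j=(1+\varepsilon)/2$ and $s=\lambda_j/u_j=1/(1+\varepsilon)$. The value $y_1=1+(\varepsilon/(1+\varepsilon))^{1/p}$ is feasible in both sets $K_j$, since $y_1\le2\le4s$. It yields a point of $P(\varepsilon)$ with

$$x_1=(1+\varepsilon)\,y_1\ge1+\varepsilon^{1/p}.$$

As $\operatorname{conv}F$ lies on the line $x_1=1$, the Hausdorff distance is at least $\varepsilon^{1/p}$. Thus there is no exponent $\alpha>0$ such that the error is $O(\varepsilon^\alpha)$ for every disjunction covered by Theorem 1.

## 5. Conclusion

We have reproved the exactness, compactness, convexity and convergence results of Furman, Sawaya and Grossmann for finite disjunctions of closed convex constraints that satisfy (2). Their perturbed constraint is equivalent to $(v_j,\lambda_j)\in u_jK_j$, where $K_j$ is a fixed compact convex set whose slices at heights 0 and 1 are $\{0\}$ and $C_j$. These two slices give both the exactness at binary $\lambda$ and the convex hull at $\varepsilon=0$, and compactness gives the limit. By Example 2, a convergence rate with a fixed exponent would require further assumptions on the constraint functions.
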